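\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic,algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sd}{sd}

\title{Atoms Cannot Replace Rounds: A Tight Depth Hierarchy\\ for Sparse Coding via Marginal Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much a larger dictionary can compensate for replacing the lasso by marginal regression. The data are $s$-sparse signals in $\R^d$ with geometrically decaying Gaussian coefficients, which the lasso reconstructs exactly. We show that every coder that runs $r$ rounds of marginal regression, keeping $O(s)$ out of $N$ arbitrary atoms in each round, has relative squared error at least $(s/d)^r$, up to a factor per round that is polylogarithmic in $N$ and in the dynamic range. Iterative hard thresholding with the generating dictionary matches this rate. In particular, at polynomial sparsity, $r+1$ rounds with that dictionary beat $r$ rounds with $\exp(d^{\Omega(1/r)})$ atoms. For fixed thresholds we prove a second bound that does not depend on $N$ at all. The results place no restriction on the weights, and cover top-$k$ and ReLU sparse autoencoders, unrolled networks with sparse layers, and greedy pursuit. The main tool is an anti-concentration inequality for a Gaussian conditioned on a polyhedron of small measure.
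\end{abstract}

\section{Introduction}

Sparse coding represents each sample by a few atoms of a dictionary, traditionally found by solving a lasso problem. Balasubramanian, Yu and Lebanon~\cite{byl} proposed to use marginal regression instead: correlate the sample with every atom and keep the largest correlations. This is cheap enough to allow much larger dictionaries, and their classification accuracy improves as the dictionary grows. The same design underlies top-$k$ sparse autoencoders~\cite{mf}, now trained with millions of atoms~\cite{gao}.

This raises the question of whether the exchange is fair. Given data that the lasso reconstructs well, is there a larger dictionary on which marginal regression does equally well? Comparing the two methods on a common design does not answer this, since the new dictionary can be built for marginal regression. With one atom near every possible signal the answer is trivially yes, but that takes exponentially many atoms.

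We show that extra atoms buy almost nothing until their number is exponential in a power of the dimension. What reduces the error is repeating the regression. Each round can reduce the squared error by a factor of about $s/d$ and by no more, however the atoms of later rounds are chosen.

Our contributions are: (1) a lower bound for $r$ rounds of marginal regression with arbitrary adaptive dictionaries, tight up to polylogarithmic factors per round; (2) a lower bound for fixed thresholds that holds at every dictionary size; (3) the resulting separations between every two consecutive depths; and (4) a bound on the boundary layer of a polyhedron relative to its own Gaussian measure.

\section{Related work}

Marginal regression and the lasso are compared on a given design in~\cite{fanlv,genovese}. O'Neill, Gumran and Klindt~\cite{oneill} show that a one-layer encoder with one unit per true atom has nonzero error. Garg, Kleinberg and Peng~\cite{gkp} show that linear decoding needs dimension nearly quadratic in $s$. For several rounds, lower bounds are known for learned soft thresholding with a prescribed architecture~\cite{alista} and for first order methods that multiply by the true design~\cite{cmw}. None of these results lets the coder enlarge the dictionary. Bamberger, Heckel and Krahmer~\cite{bhk} allow any width. They prove that one hidden ReLU layer cannot recover sparse vectors at all scales simultaneously, whereas two can. Thus width can replace depth when hidden layers may be dense. We show that it cannot when they are sparse.

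Safran~\cite{safran} recently gave an exponential depth hierarchy for general ReLU networks, using a specially constructed target with exponentially large geometric scale. Our hierarchy is for networks with sparse activity. It holds for sparse coding itself, and identifies the optimal error at each depth. Sparse activity has been exploited before for threshold circuits~\cite{ut} and for the noise sensitivity of one hidden layer~\cite{adkm}.

Our proofs borrow several ideas. Geometrically scaled signals appear in lower bounds for sparse recovery~\cite{dipw}. Moving points along normal cones is the idea behind Nazarov's bound on the Gaussian perimeter of a polyhedron~\cite{nazarov}. That bound is absolute, and we need one relative to the measure of the polyhedron. We also use the random sampling method of Clarkson and Shor~\cite{cs} and a perceptron-style compression argument.

\section{Iterated Marginal Regression}

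\textbf{Notations:} We write $\|\cdot\|$ for the Euclidean or operator norm, $\Pi_V$ for the orthogonal projection onto $V$, and $\sd_\nu$ for the standard deviation under a law $\nu$. The dictionary $D\in\R^{d\times K}$ has unit columns $d_j$, and $D_S$ is the submatrix with columns in $S$. Logarithms are natural. The positive constants $c,C$ depend at most on the parameter $\alpha$ below and may change from line to line.

An \emph{$(r,N,m)$-coder} is any procedure of the form in Algorithm~\ref{alg}. All of its ingredients may depend on $D$ and on the data distribution, so our bounds hold however the coder is trained.

\begin{algorithm}[h]
\caption{An $(r,N,m)$-coder}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $x\in\R^d$.
\FOR{$t=1,\dots,r$}
\STATE {\bfseries Step (i):} As an arbitrary function of $A_1,\dots,A_{t-1}$, choose at most $N$ \emph{units} with affine \emph{scores} $a_k(x)=\ip{w_k}{x}+b_k$. Choose also a cap $m_t\le m$, a threshold $\tau\ge-\infty$ and a budget $\lambda\in[0,\infty]$, with $\tau\ge0$ if $\lambda<\infty$.
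\STATE {\bfseries Step (ii):} Rank the units by decreasing score, breaking ties by index. Keep the longest initial segment that has at most $m_t$ units, all scores above $\tau$, and total score at most $\lambda$. Call this set $A_t$.
\ENDFOR
\STATE {\bfseries Output:} Any point $\hat x$ of an affine subspace $U(A_1,\dots,A_r)$ of dimension at most $d/2$.
\end{algorithmic}
\end{algorithm}

A \emph{threshold coder} is one with $A_t=\{k:a_k(x)>0\}$ in every round, with no cap and any finite number of units.

\subsection{Methods covered by the model}

The encoder of~\cite{byl} keeps the largest absolute correlations under an $L_1$ budget. It is one round with two units $\pm w$ for each atom $w$, and $U$ is the span of the kept atoms, assumed to number at most $d/2$. Since $\hat x$ may be any point of $U$, the coefficients can even be refitted by least squares or by the lasso.

In a network with ReLU, soft threshold, hard threshold or top-$k$ layers, the inputs of a layer are affine in $x$ once the earlier active sets and signs are fixed. A network with $r$ such layers and at most $m$ active units per layer is therefore a coder, provided that it reconstructs from at most $d/2$ atoms. Linear layers and skip connections into hidden layers cost nothing. This includes sparse autoencoders and unrolled solvers~\cite{lista} with sparse iterates. Least squares residuals are linear in $x$ given the selected sets, so orthogonal matching pursuit and hard thresholding pursuit~\cite{fr} are coders too.

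The smoothing step of~\cite{byl} also fits when it averages over the $m$ nearest of $N$ stored samples $x_k$. It is one extra round, with scores $2\ip{x_k}{x}-\|x_k\|^2$.

\subsection{The data}

Let $s=n\ell\le d$, and assume that for some $\alpha\in(0,1)$:
\begin{itemize}
\item[(D1)] $\|D_S\|\le2$ whenever $|S|\le s$;
\item[(D2)] for every unit vector $u$, at least $\alpha K$ atoms satisfy $|\ip{u}{d_j}|\ge\alpha/\sqrt d$.
\end{itemize}
A condition such as (D2) is needed, since one round is exact for an orthonormal basis. A sample is a sum of $\ell$ \emph{levels},
\begin{equation}\label{eq:data}
x=\sum_{i=0}^{\ell-1}2^{-i}D_{S_i}g_i,
\end{equation}
where the $S_i$ are uniform $n$-subsets of $\{1,\dots,K\}$, the $g_i$ are $N(0,I_n)$, and all are independent. Thus $x=D\beta$ with $\beta$ being $s$-sparse. We write $x_{<j}$ for the sum of the levels $i<j$, and $\sigma=\sqrt{n/d}$.

\section{Round Complexity of Sparse Coding}

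Our main result bounds the relative error $\|x-\hat x\|^2/\|x\|^2$ of every coder on the data~\eqref{eq:data}.

\begin{thm}\label{thm:main}
Assume (D1), (D2), $s\le m\le N$ and $d\le N$. Put
\[
\Lambda=\Big\lceil \ell\,\frac ms\,\log N\Big\rceil,\qquad
\varepsilon=\Big(\frac{s}{d\,\Lambda^{62}}\Big)^{r}.
\]
If $\Lambda^{12}\le s$ and $\varepsilon\ge4^{-\ell}$, then every $(r,N,m)$-coder satisfies $\|x-\hat x\|^2\ge\varepsilon\|x\|^2$ with probability at least $1-C/\log N$.
\end{thm}

This is not a counting bound, since a single set $A_t$ can hold enough bits to name the whole support. Some restriction on $N$ is necessary: keeping the best atom in a net of the unit $s$-sparse signals, of size $(K/\varepsilon)^{O(s)}$, achieves error $\varepsilon$ in one round. With fixed thresholds, no dictionary size removes the error.

\begin{thm}\label{thm:free}
Assume (D1) and (D2). Consider an $r$-round threshold coder with any number of units and with $\E|A_t|\le m$ for all $t$, where $m\ge1$. Put
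\[
\varepsilon=\Big(\frac{c}{r^4m^2s\,d}\Big)^r .
\]
If $n\ge C\log(2rm)$ and $\varepsilon\ge4^{-\ell}$, then $\|x-\hat x\|^2\ge\varepsilon\|x\|^2$ with probability at least $0.9$.
\end{thm}

The matching upper bound is classical~\cite{bd,fr}; the appendix has the details. Iterative hard thresholding (IHT) starts at $\beta^0=0$ and obtains $\beta^{t+1}$ by keeping the $s$ entries of $\beta^t+D^\top(x-D\beta^t)$ that are largest in absolute value. Its first $r$ steps form an $(r,2K,s)$-coder.

\begin{prop}\label{prop:iht}
Let the atoms be independent and uniform on the sphere, with $K\ge Cd$ and $d\ge Cs\log(eK/s)$. With probability tending to one as $d\to\infty$, conditions (D1) and (D2) hold with $\alpha=1/4$, and the following holds for every $s$-sparse $\beta$ and $x=D\beta$. The lasso with budget $\|\beta\|_1$ returns $\beta$, and
\[
\|x-D\beta^r\|^2\le2\Big(\frac{Cs\log(eK/s)}{d}\Big)^r\|x\|^2\qquad\text{for all } r.
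\]
\end{prop}

Together these results separate every depth from the next.

\begin{cor}\label{cor}
Take $D$ as in Proposition~\ref{prop:iht} with $K\le d^{O(1)}$, let $\ell=\lceil\log^2d\rceil$, fix $r\ge1$, and let $d\to\infty$. Measure a coder by its median relative error.
\begin{itemize}
\item[(i)] Let $s=\Theta(d^a)$ with $0<a<1$. If $s\le m\le sd^{o(1)}$ and $\max(2K,m)\le N\le\exp(d^{o(1)})$, the best error of an $(r,N,m)$-coder is $(s/d)^{r+o(1)}$.
\item[(ii)] For the same $s$, let $b=\min\{a,(1-a)/r\}/300$. Every $(r,\exp(d^b),sd^b)$-coder has error at least $d^{(1-a)/2}$ times that of $r+1$ steps of IHT.
\item[(iii)] Let $s=\ell^2$. Every $r$-round threshold coder of any size with $\E|A_t|\le d^{1/(5r)}$ has error at least $\sqrt d$ times that of $r+1$ steps of IHT.
\end{itemize}
\end{cor}
\begin{proof}
In each case $\varepsilon\ge d^{-O(1)}\ge4^{-\ell}$. In (i), $\Lambda=d^{o(1)}$. In (ii), $\Lambda=d^{2b+o(1)}$, so $\Lambda^{12}\le s$ and the ratio of the errors is at least $d^{1-a-124br-o(1)}$. In (iii), the two bounds are $d^{-r-2/5-o(1)}$ and $d^{-r-1+o(1)}$.
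\end{proof}

Both theorems are proved by showing that $A_1,\dots,A_t$ are almost determined by the first $t\Delta$ levels, for a suitable $\Delta$. The next level is then independent of the coder's possible choices, and the following lemma applies. It is proved in the appendix.

\begin{lem}\label{lem:data}
Let $S$ be a uniform $n$-subset, and let $g\sim N(0,I_n)$ be independent of $S$.
\begin{itemize}
\item[(a)] A fixed $u$ satisfies $\|D_S^\top u\|\ge c\sigma\|u\|$ except with probability $e^{-cn}$. The same inequality holds for all $u$ in a fixed subspace of dimension $v$, except with probability $(Cd)^ve^{-cn}$.
\item[(b)] A fixed affine subspace $U$ of dimension at most $d/2$ satisfies $\dist(D_Sg,U)\ge c\sqrt n$ except with probability $2e^{-cn}$.
\item[(c)] For each $j\ge0$, $\|x-x_{<j}\|\le8\cdot2^{-j}\sqrt n$ except with probability $e^{-n}$.
\end{itemize}
\end{lem}

\section{Near Ties under a Conditioned Gaussian}

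A small level can change the kept set only through near ties between scores. A union bound over the units would lose a power of $N$ in each round. In this section we control near ties at a cost logarithmic in $N$.

Let $\gamma$ be the standard Gaussian measure on a Euclidean space. We use three known facts. First, $\gamma$ conditioned on a convex set is log-concave, and so are its marginals. Second, a log-concave density on $\R$ with variance one is bounded by one~\cite[Lemma 5.5]{lv}. Third, conditioning a Gaussian on a convex set does not increase the variance of any affine function $f$~\cite{bl}. Applying the third fact to the exponential tilts of such a conditional law $\nu$ gives
\begin{equation}\label{eq:tail}
\nu(|f-\E_\nu f|>y)\le2\exp\big(-y^2/(2\sd_\gamma(f)^2)\big).
\end{equation}
Polyhedra may be defined by strict or weak inequalities, which makes no difference to their measure here.

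\begin{lem}\label{lem:shrink}
Let $P$ be defined by at most $M$ linear inequalities, with $\gamma(P)\ge e^{-L}$, $M\ge3$ and $L\ge1$. Let $\bar z=\E_\gamma[z\mid z\in P]$ and $P_\theta=\bar z+(1-\theta)(P-\bar z)$. Then for $0\le\theta\le1$,
\[
\gamma(P\setminus P_\theta)\le C\theta L\log M\cdot\gamma(P).
\]
\end{lem}
\begin{proof}
Take $P$ closed. As $\bar z$ is an interior point, we can write $P_\theta=\{z:\ip{u_k}{z-\bar z}\le1-\theta\text{ for all }k\}$ for $\theta<1$. Jensen's inequality gives $e^{\|\bar z\|^2}\le e^L\,\E_\gamma e^{\ip{\bar z}{z}}$, so $\|\bar z\|^2\le2L$.

Let $\theta_0=1/(400\log M)$, let $\pi(z)$ be the point of $P_{2\theta_0}$ nearest to $z$, and let $v=z-\pi(z)$. Then $v=\sum\mu_ku_k$ with $\mu_k\ge0$, where the sum is over the constraints that are tight at $\pi(z)$. Let $E$ be the span of their normals and $J=\dim E$. For $z\in P$, each tight constraint has $\ip{u_k}{v}\le2\theta_0$. Hence
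\[
\|v\|^2\le2\theta_0\sum\mu_k,\qquad
\ip{v}{z-\bar z}=(1-2\theta_0)\sum\mu_k+\|v\|^2\ge\tfrac12\sum\mu_k .
\]
It follows that $\|v\|\le4\theta_0(\|\Pi_Ez\|+\|\bar z\|)$.

Let $G$ be the event that $\|\Pi_Fz\|^2\le16(j\log M+L)$ for all $j\ge1$ and all $j$-dimensional subspaces $F$ spanned by normals. There are at most $M^j$ such subspaces, and $\Prb(\chi_j^2>y)\le2^{j/2}e^{-y/4}$, so $\gamma(G^c)\le e^{-L}/4$. On $P\cap G$ we get $\|v\|\le22\theta_0\sqrt{J\log M+L}$, and therefore
\[
\|v\|^2+|\ip vz|\le(J+L)/4 .
\]

Consider the maps $z\mapsto z+v$ and $z\mapsto z-v/2$. Both preserve $\pi(z)$, so both are injective. They are piecewise affine, with Jacobians $2^J$ and $2^{-J}$. On $P\cap G$, each lowers the Gaussian density by a factor of at most $e^{(J+L)/4}$. The image of the first map has measure at most one, so
\[
\int_{P\cap G}2^Je^{-(J+L)/4}\,d\gamma\le1 .
\]
Thus $\gamma(P\cap G\cap\{J>7L\})\le e^{-2.8L}\le e^{-L}/4$, and the set $P\cap G\cap\{J\le7L\}$ has measure at least $\gamma(P)/2$. The second map sends this set into $P_{\theta_0}$. Consequently
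\[
\gamma(P_{\theta_0})\ge\tfrac12\,2^{-7L}e^{-2L}\gamma(P)\ge e^{-8L}\gamma(P).
\]
By log-concavity, $\log\gamma(P_\theta)$ is concave in $\theta$. This gives $\gamma(P_\theta)\ge(1-8L\theta/\theta_0)\gamma(P)$ for $\theta\le\theta_0$, and for larger $\theta$ that inequality is trivial.
\end{proof}

This leads to the anti-concentration inequality that we need.

\begin{lem}\label{lem:ties}
Let $\nu$ be $\gamma$ conditioned on a polyhedron $Q$ that satisfies the hypotheses of Lemma~\ref{lem:shrink}. Let $f_k$ be at most $M$ nonconstant affine functions. For $0<\theta<1$ and $1\le h\le m'$,
\[
\nu\Big(\#\{k:f_k<0\}\le m',\ \ \#\{k:|f_k|\le\theta\sd_\nu f_k\}\ge h\Big)
\le C\,\frac{m'}h\,\theta\Big(L+\log\frac1\theta\Big)\log M .
\]
\end{lem}
\begin{proof}
Normalize so that $\sd_\nu f_k=1$. We first show that every nonempty set $I$ of indices satisfies
\begin{equation}\label{eq:min}
\nu\big(|\min\nolimits_{k\in I}f_k|\le\theta\big)\le C\theta(L+\log(1/\theta))\log M .
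\end{equation}
Let $P=Q\cap\{\min_If_k\ge-\theta\}$ and $\kappa=\nu(P)$. We may assume $\kappa>5\theta$, so that $\gamma(P)\ge\theta e^{-L}$. Conditionally on $P$, the variable $f_k+\theta$ is nonnegative and has density at most $1/\kappa$. Its mean $f_k(\bar z)+\theta$ is therefore at least $\kappa/2$. On $P_{5\theta/\kappa}$ we then have $f_k+\theta\ge5\theta/2$ for all $k\in I$. So the event in~\eqref{eq:min} lies in $P\setminus P_{5\theta/\kappa}$. Lemma~\ref{lem:shrink} bounds its $\nu$-measure by $\kappa\cdot C(5\theta/\kappa)(L+\log(1/\theta))\log(2M)$, which proves~\eqref{eq:min}.

Now put each index in $I$ independently with probability $1/(2m')$, and fix a point in the event of the lemma. With probability at least $1/2$, the set $I$ contains no $k$ with $f_k<-\theta$. Independently, with probability at least $h/(4m')$, it contains some $k$ with $|f_k|\le\theta$. When both occur, $|\min_If_k|\le\theta$. Averaging~\eqref{eq:min} over $I$ completes the proof.
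\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

We may assume that $N$, and hence $\Lambda$, exceeds a large constant, since otherwise the claim is empty. Let $\Delta$ be the least integer with $2^{-\Delta}\le\sigma\Lambda^{-30}$. Then
\begin{equation}\label{eq:delta}
4^{-r\Delta}\ge(\Lambda/4)^r\varepsilon>4^{-\ell},
\end{equation}
so $r\Delta<\ell$. Note that $r\log N\le\Lambda$, $m/n\le\Lambda$ and $\Lambda^{11}\le n\le N$. Set
\[
\eta_t=2^{-t\Delta},\qquad p=\Lambda^4/n,\qquad B=\Lambda^6,\qquad L=\Lambda^8,\qquad q=n/\Lambda^3,
\]
so that $B\le L\le q$. Let $\Phi_t$ be the matrix with blocks $2^{-i}D_{S_i}$ for $i\ge t\Delta$. By (D1), $\|\Phi_t\|\le3\eta_t$.

\subsection{Following the coder with few questions}

Let $R_1,\dots,R_r$ be independent random sets of unit indices, each containing every index independently with probability $p$. An observer knows these sets and the supports $S_i$, but not $g=(g_0,\dots,g_{\ell-1})\in\R^s$. The observer asks adaptive questions of two kinds. A \emph{linear} question reveals some linear functions of $g$. A \emph{polyhedral} question partitions $\R^s$ into finitely many polyhedra and reveals the one containing $g$.

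At any time, let $H$ be the affine subspace cut out by the linear answers, and let $\gamma_H$ be the standard Gaussian conditioned on $H$. Let $Q$ be the intersection of the revealed polyhedra, and $Z=\gamma_H(Q)$. By induction on the questions, the conditional law of $g$ is $\gamma_H$ conditioned on $Q$. Moreover,
\begin{equation}\label{eq:entropy}
\E\log(1/Z)\le\text{the sum of the conditional entropies of the polyhedral answers so far}.
\end{equation}
Indeed, a polyhedral answer multiplies $Z$ by its conditional probability. A linear answer replaces $Z$ by $Z'$, where $Z'/Z$ is the density of the law of the answer with respect to its law under $\gamma_H$. In that case $\E\log(Z'/Z)$ is a relative entropy, and so is nonnegative.

Before round $t$, the observer knows $A_1,\dots,A_{t-1}$, the $g_i$ with $i<(t-1)\Delta$, and $\Pi_{W_{t-1}}x$ for a subspace $W_{t-1}\subseteq\R^d$, where $W_0=\{0\}$. These $g_i$ and $\Pi_{W_{t-1}}x$ are all the linear answers so far. To \emph{query} a vector $u$ means to reveal $\ip ux$ and add $u$ to this subspace. For $V\supseteq W_{t-1}$, the standard deviation of $\ip ux$ given $\Pi_Vx$ under the current $\gamma_H$ is
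\[
\rho(u\mid V)=\min_{w\in V}\|\Phi_{t-1}^\top(u-w)\| .
\]
The observer knows the score functions of round $t$, and finds $A_t$ in five steps.

\medskip\noindent\textbf{Step 1: pivots.}
Ask for the ordered list of the $B$ highest ranked units in $R_t$, or of all of them if there are fewer. These are the \emph{pivots}. The question is polyhedral, adds at most $N$ inequalities, and has entropy at most $B\log(N+1)$. Let $\nu$ be the resulting conditional law. A \emph{comparison} is a function $f=a_{k^*}-a_k$ with $k^*$ a pivot, and its direction is $u_f=w_{k^*}-w_k$.

\medskip\noindent\textbf{Step 2: thin comparisons.}
Start with $V=W_{t-1}$. While some comparison has $\sd_\nu f<\rho(u_f\mid V)/5$, call it \emph{thin} and add $u_f$ to $V$. Let $W'$ be the final subspace. Then
\begin{equation}\label{eq:thin}
\sd_\nu f\ge\rho(u_f\mid W')/5\qquad\text{for every comparison }f.
\end{equation}
There are at most $\log(1/Z)$ thin comparisons. To see this, call them $f_1,\dots,f_j$, and let $\rho_1,\dots,\rho_j>0$ be their values of $\rho$ when chosen. Their joint density under $\nu$ is at most $Z^{-1}\prod_i(\sqrt{2\pi}\rho_i)^{-1}$. Their joint differential entropy is at most $\sum_i\log(\sqrt{2\pi e}\,\rho_i/5)$, by subadditivity and the variance bounds. Comparing the two gives $\log(1/Z)\ge j(\log5-1/2)\ge j$.

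\medskip\noindent\textbf{Step 3: the next levels.}
Query the thin directions and reveal all $g_i$ with $i<t\Delta$. Let $\nu'$ be the new conditional law. Under the new $\gamma_H$, a comparison has standard deviation at most $3\eta_t\dist(u_f,W')$. By~\eqref{eq:tail}, each comparison satisfies
\begin{equation}\label{eq:conc}
|f(x)-\E_{\nu'}f|\le\Lambda\eta_t\dist(u_f,W')
\end{equation}
except with $\nu'$-probability $2e^{-\Lambda^2/18}\le N^{-5}$.

\medskip\noindent\textbf{Step 4: near comparisons.}
Call $f$ \emph{near} if $u_f\notin W'$ and $|\E_{\nu'}f|\le2\Lambda\eta_t\dist(u_f,W')$. Query the directions of the near comparisons, enlarging $W'$ to $W''$. Then ask for the signs, in $\{-,0,+\}$, of all comparisons. This polyhedral question adds at most $2NB$ inequalities. Each sign is either already known or, by~\eqref{eq:conc}, equals the sign of $\E_{\nu'}f$ except with $\nu'$-probability $N^{-5}$. The conditional entropy of the answer is therefore at most $1$.

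\medskip\noindent\textbf{Step 5: the cut.}
For each pivot, the set of units ranked at or above it is now known. Query the weight vector of the pivot and the sum of the weight vectors in this set. These values tell which pivots are kept, because the conditions in Step (ii) of Algorithm~\ref{alg} pass to shorter initial segments. The \emph{gap} is the set of units ranked below all kept pivots and above all other pivots. Query the weight vectors of the gap. This determines $A_t$, and the resulting subspace is $W_t$.

\medskip
Throughout the process, $Q$ is defined by at most $3rNB\le N^2$ inequalities. By~\eqref{eq:entropy},
\begin{equation}\label{eq:Z}
\E\log(1/Z)\le r(B\log(N+1)+1)\le2\Lambda^7 .
\end{equation}
Call round $t$ \emph{good} if all of the following hold:
\begin{itemize}
\item $Z\ge e^{-L}$ after Step 1;
\item at most $q$ comparisons are near, and the gap has at most $q$ units;
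\item \eqref{eq:conc} holds for all comparisons, and $\|x-x_{<t\Delta}\|\le8\eta_t\sqrt n$.
\end{itemize}
In a good round, $\dim W_t-\dim W_{t-1}\le L+q+2B+q\le5q$.

\subsection{Good rounds have few outcomes}

The \emph{record} of a round consists of its pivots, its thin and near comparisons, the signs of all comparisons, the number of kept pivots, and the kept part of the gap. The record of the first $t$ rounds determines $A_1,\dots,A_t$ and $W_t$. The observer uses all the supports, but the list in the next lemma does not.

\begin{lem}\label{lem:list}
For each $t\le r$ there is a list $\mathcal L_t$ of at most $e^{Cn/\Lambda}$ records, determined by the levels $i<t\Delta$, that contains the record of the first $t$ rounds whenever these rounds are good. Every record in $\mathcal L_t$ has $\dim W_t\le5qt$.
\end{lem}
\begin{proof}
The list $\mathcal L_0$ contains only the empty record. Suppose that the first $t$ rounds are good, and put $y=x-x_{<t\Delta}$. A comparison with $u_f\notin W''$ is not near, so~\eqref{eq:conc} gives
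\[
|f(x)|>\Lambda\eta_t\dist(u_f,W'').
\]
Start with $V=W''$, and write $x_V=x_{<t\Delta}+\Pi_Vy$. Suppose that some comparison has different signs at $x$ and at $x_V$. Then $u_f\notin V$, and
\[
|\ip{u_f}{\Pi_{V^\perp}y}|=|f(x)-f(x_V)|\ge|f(x)|>\Lambda\eta_t\dist(u_f,V).
\]
Adding $u_f$ to $V$ therefore lowers $\|\Pi_{V^\perp}y\|^2$ by more than $\Lambda^2\eta_t^2$. Since $\|y\|^2\le64\eta_t^2n$, all signs agree after at most $64n/\Lambda^2$ additions. At that point $\dim V\le69n/\Lambda^2$, and the true sign vector occurs on the affine subspace $x_{<t\Delta}+V$.

We form $\mathcal L_t$ by extending each record of $\mathcal L_{t-1}$ in all of the following ways. Choose at most $B$ pivots. Choose at most $L$ thin, $q$ near and $64n/\Lambda^2$ added comparisons, which fixes $V$. Choose a sign vector that occurs on $x_{<t\Delta}+V$. There are at most $(2N^2+1)^{\dim V}$ of these, since $M$ affine functions on $\R^v$ have at most $\sum_{j\le v}2^j\binom Mj$ sign vectors. Finally, choose the number of kept pivots, discard the choice if the gap has more than $q$ units, and choose a subset of the gap. This gives at most $\exp(Cn\Lambda^{-2}\log N)$ extensions per round. The bound follows from $r\log N\le\Lambda$.
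\end{proof}

\subsection{Rounds are good}

\begin{lem}\label{lem:good}
The probability that round $t$ is the first round that is not good is at most $C/\Lambda$.
\end{lem}
\begin{proof}
By~\eqref{eq:Z} and Markov's inequality, $Z<e^{-L}$ after Step 1 with probability at most $2/\Lambda$. The bounds in~\eqref{eq:conc} and on $\|x-x_{<t\Delta}\|$ fail with total probability at most $N^{-3}+e^{-n}$.

The ranking in round $t$ and the set $A_t$ are functions of $x$ alone, so they are independent of $R_t$. We apply Markov's inequality three times. First, $R_t$ contains $B$ or more of the top $m$ units with probability at most $pm/B\le1/\Lambda$. Otherwise the gap is the run of units outside $R_t$ around the cut. Second, this run has expected length at most $2/p$, so it is longer than $q$ with probability at most $2/\Lambda$. Third, the rank of the last pivot has mean at most $B/p=\Lambda^2n$, so it exceeds $m':=\Lambda^3n$ with probability at most $1/\Lambda$.

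It remains to count the near comparisons. The support $S=S_{(t-1)\Delta}$ is independent of $\mathcal L_{t-1}$. For each record in that list, consider the subspaces spanned by its $W_{t-1}$ and at most $L+1$ differences of its round $t$ weight vectors. There are at most $e^{Cn/\Lambda}$ such subspaces in all, each of dimension at most $7n/\Lambda^2$. By Lemma~\ref{lem:data}(a), we have $\|D_S^\top u\|\ge c\sigma\|u\|$ on all of them, except with probability $e^{Cn/\Lambda-cn}\le1/\Lambda$.

Suppose that the earlier rounds are good and that none of these failures occurs. Then $W'+\R u_f$ is one of the subspaces above, for every comparison $f$. Since $\eta_{t-1}D_S$ is a block of $\Phi_{t-1}$, inequality~\eqref{eq:thin} gives
\[
\sd_\nu f\ge\tfrac c5\,\sigma\eta_{t-1}\dist(u_f,W').
\]
If $f$ is near, the right side is positive. By~\eqref{eq:conc} and the choice of $\Delta$, such an $f$ satisfies
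\[
|f(x)|\le3\Lambda\eta_t\dist(u_f,W')\le\theta\sd_\nu f,\qquad\text{where }\theta=\Lambda^{-28}.
\]
So if more than $q$ comparisons are near, then some pivot of rank at most $m'$ has at least $h:=q/B=n/\Lambda^9$ comparisons that are nonconstant under $\nu$ and satisfy $|f(x)|\le\theta\sd_\nu f$. At most $m'$ of its comparisons are negative.

Now condition on everything known after Step 1. When $Z\ge e^{-L}$, Lemma~\ref{lem:ties} applies on $H$ with $M=N^2$. Summing over the pivots, the last event has probability at most
\[
CB\,\frac{m'}h\,\theta L\log N\le C\Lambda^{6+12-28+8+1}=C/\Lambda.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:good}, all rounds are good except with probability $Cr/\Lambda\le C/\log N$. By Lemma~\ref{lem:list}, the output subspace $U$ then belongs to a family of at most $e^{Cn/\Lambda}$ subspaces that is determined by the levels $i<r\Delta$. Condition on all levels other than level $r\Delta$, which exists by~\eqref{eq:delta}. Apply Lemma~\ref{lem:data}(b) to each member of the family, translated and rescaled. Except with probability $2e^{Cn/\Lambda-cn}$, every member is at distance at least $c\eta_r\sqrt n$ from $x$. Also, $\|x\|\le8\sqrt n$ except with probability $e^{-n}$. By~\eqref{eq:delta}, and since $\Lambda$ is large,
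\[
\|x-\hat x\|^2\ge c\,4^{-r\Delta}\|x\|^2\ge\varepsilon\|x\|^2.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:free}}

Here the idea is that few units can be active often, while every other unit switches on monotonically along rays from the origin.

Let $\delta=1/(1000r)$ and $m'=m/\delta$. Let $\Delta$ be the least integer with $2^{-\Delta}\le c_0\delta/(m'\sqrt{sd})$, for a small constant $c_0$. If the constant in $\varepsilon$ is small enough, then $4^{-r\Delta}\ge C\varepsilon$ for any prescribed constant $C$. In particular $r\Delta<\ell$.

Let $\mathcal F_t$ be generated by the levels $i<t\Delta$. We define sets $A_t^*$ and $\tilde A_t$ recursively. Take the scores that the coder uses after the history $A_1^*,\dots,A_{t-1}^*$. Let $A_t^*$ be the set of those that are positive at $x_{<t\Delta}$, and let $\tilde A_t$ be the set of those that are positive at $x$. Then $A_t^*$ is $\mathcal F_t$-measurable. Let $G_t$ be the event that $\Prb(|\tilde A_t|>m'\mid\mathcal F_{t-1})\le0.1$.

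\begin{lem}\label{lem:ray}
On $G_t$, we have $\Prb(|\tilde A_t|\le m',\ \tilde A_t\ne A_t^*\mid\mathcal F_{t-1})\le\delta$.
\end{lem}
\begin{proof}
Condition on $\mathcal F_{t-1}$, and write $x=x_{<(t-1)\Delta}+2^{-(t-1)\Delta}z$. View the scores as affine functions $a_k(z)$ with weight vectors $w_k$, and ignore the constant ones. The law of $z$ is symmetric. Lemma~\ref{lem:data}(a), applied to the first level of $z$, gives
\begin{equation}\label{eq:small}
\Prb(|\ip wz+b|\le y\|w\|)\le Cy/\sigma+e^{-cn}\qquad(w\ne0,\ b\in\R,\ y>0).
\end{equation}
Put $\xi=8\cdot2^{-\Delta}\sqrt n$, and call a unit \emph{critical} if $|a_k(z)|\le\xi\|w_k\|$. By Lemma~\ref{lem:data}(c), outside an event of probability $e^{-n}$, the sets $\tilde A_t$ and $A_t^*$ can differ only if some unit is critical.

Call a unit \emph{frequent} if $\Prb(a_k(z)>0)\ge1/4$, and \emph{rare} otherwise. On $G_t$, each frequent unit contributes at least $0.15$ to $\E[|\tilde A_t|\,;\,|\tilde A_t|\le m']\le m'$, so there are at most $7m'$ of them. By~\eqref{eq:small}, one of them is critical with probability at most $7m'(C\xi/\sigma+e^{-cn})$.

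By symmetry and~\eqref{eq:small}, there is a constant $c_1$ with $\Prb(\ip wz>c_1\sigma\|w\|)\ge3/8$ for all $w\neq0$. Every rare unit therefore has $a_k(0)\le-c_1\sigma\|w_k\|$. Let $\psi(z)$ be the number of rare units that are positive at $z$, truncated at $m'+1$. It is nondecreasing along rays from the origin. Put $\theta=4\xi/(c_1\sigma)\le1/2$. Since
\[
a_k((1\pm\theta)z)=(1\pm\theta)a_k(z)\mp\theta a_k(0),
\]
a critical rare unit is positive at $(1+\theta)z$ and negative at $(1-\theta)z$. So the probability that $|\tilde A_t|\le m'$ and some rare unit is critical is at most
\[
\E\psi((1+\theta)z)-\E\psi((1-\theta)z)\le Cm'\theta\sqrt s .
\]
The last step uses that the laws $N(0,(1\pm\theta)^2I_s)$ are within $C\theta\sqrt s$ in total variation, by Pinsker's inequality. The sum of our bounds is at most $Cm'(2^{-\Delta}\sqrt{sd}+e^{-cn})\le\delta$.
\end{proof}

Let $\mathcal B$ be the union over $t$ of the events $\{|A_t|>m'\}$ and $G_t\cap\{|\tilde A_t|\le m',\ \tilde A_t\ne A_t^*\}$. Markov's inequality and Lemma~\ref{lem:ray} give $\Prb(\mathcal B)\le2r\delta$.

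On $(G_1\cap\dots\cap G_t)\setminus\mathcal B$, induction gives $A_j=\tilde A_j=A_j^*$ for all $j\le t$. If $t<r$, it also gives $|\tilde A_{t+1}|=|A_{t+1}|\le m'$. As $G_1\cap\dots\cap G_t$ is $\mathcal F_t$-measurable, the event $G_{t+1}$ holds whenever $G_1,\dots,G_t$ hold and $\Prb(\mathcal B\mid\mathcal F_t)\le0.1$. By Doob's maximal inequality, this last condition holds for all $t\ge0$ except with probability $10\Prb(\mathcal B)$. Therefore $A_t=A_t^*$ for all $t$, except with probability $11\Prb(\mathcal B)\le0.022$.

The subspace $U(A_1^*,\dots,A_r^*)$ is $\mathcal F_r$-measurable. As in the proof of Theorem~\ref{thm:main}, parts (b) and (c) of Lemma~\ref{lem:data} show that its squared distance from $x$ is at least $c\,4^{-r\Delta}\|x\|^2\ge\varepsilon\|x\|^2$, except with probability $3e^{-cn}$. This proves Theorem~\ref{thm:free}.\qed

\section{Discussion and Future work}

On the data~\eqref{eq:data}, the accuracy of a sparse coder is set by its number of rounds. The generating dictionary is essentially optimal among all dictionaries of size $\exp(d^{o(1)})$. In particular, no training method closes the gap between marginal regression and the lasso within that range of sizes.

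The results have limits. They concern reconstruction, and do not contradict the classification results of~\cite{byl}. They use coefficients of different sizes. Some such feature is needed in our model, since one round followed by a refit is exact whenever thresholding finds the support. Kernels whose weights vary nonlinearly with $x$, such as the tricube kernel, lie outside the model. Finally, we have not optimized the exponents $12$ and $62$, so Theorem~\ref{thm:main} is an asymptotic statement.

It would be interesting to find the exact dependence on $m/s$ and $\log N$, to treat smooth activations, and to decide whether the factor $m^2s$ in Theorem~\ref{thm:free} can be reduced.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:data}}

(a) Let $\|u\|=1$. We use (D2) and Hoeffding's inequality for sampling without replacement. Except with probability $e^{-\alpha^2n/2}$, at least $\alpha n/2$ atoms of $S$ have $|\ip u{d_j}|\ge\alpha/\sqrt d$. Then $\|D_S^\top u\|\ge2c'\sigma$, where $2c'=\sqrt{\alpha^3/2}$. For a subspace, apply this to a $(c'\sigma/2)$-net of its unit sphere, which can be chosen with at most $(Cd)^v$ points. By (D1), the bound $c'\sigma$ then holds on the whole sphere.

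(b) Let $\Pi$ project onto the orthogonal complement of the direction space of $U$. Summing (D2) over an orthonormal basis of this complement gives $K^{-1}\sum_j\|\Pi d_j\|^2\ge\alpha^3/2$. By Hoeffding's inequality, $T=\Pi D_S$ satisfies $\|T\|_F^2\ge\alpha^3n/4$ except with probability $e^{-cn}$. Since $\|T\|\le2$, every vector $b$ satisfies
\[
\E_g\,e^{-\|Tg-b\|^2/2}\le\det(I+T^\top T)^{-1/2}\le e^{-\|T\|_F^2/8}.
\]
The distance in question is $\|Tg-b\|$ for a fixed $b$, so Markov's inequality gives the claim.

(c) By (D1), $2^j\|x-x_{<j}\|\le2\sum_{i\ge j}2^{j-i}\|g_i\|$. The right side has mean at most $4\sqrt n$ and is $(4/\sqrt3)$-Lipschitz in the $g_i$. Gaussian concentration gives the claim.\qed

\subsection{Proof of Proposition~\ref{prop:iht}}

Let $\delta$ be the largest value of $\|D_S^\top D_S-I\|$ over $|S|\le3s$. For independent uniform columns, $\delta^2\le Cs\log(eK/s)/d$ with probability tending to one~\cite[Theorem 5.65]{vershynin}. Our assumption on $d$ makes $\delta\le1/3$, which implies (D1). Since $\delta<\sqrt2-1$, every $s$-sparse $\beta$ is the unique minimizer of $\|\beta'\|_1$ subject to $D\beta'=D\beta$~\cite{candes}. This proves the claim about the lasso.

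For a unit vector $u$, the density of $\ip u{d_j}$ is at most $\sqrt{d/(2\pi)}$. Hence $|\ip u{d_j}|\ge1/(4\sqrt d)$ with probability at least $0.8$. Slabs have VC dimension $O(d)$, so uniform convergence gives (D2) when $K\ge Cd$.

For IHT we recall the argument from~\cite{fr}. The iterate $\beta^{t+1}$ is at least as close to $\beta^t+D^\top(x-D\beta^t)$ as $\beta$ is. Expanding the squares gives
\[
\|\beta^{t+1}-\beta\|^2\le2\ip{(I-D^\top D)(\beta^t-\beta)}{\beta^{t+1}-\beta}\le2\delta\,\|\beta^t-\beta\|\,\|\beta^{t+1}-\beta\|.
\]
Hence $\|\beta^r-\beta\|\le(2\delta)^r\|\beta\|$, and
\[
\|x-D\beta^r\|^2\le\frac{1+\delta}{1-\delta}(2\delta)^{2r}\|x\|^2\le2(2\delta)^{2r}\|x\|^2 .
\]
This completes the proof.\qed

\end{document}
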